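# EXACT WORST-CASE ERRORS IN THE CENTRAL LIMIT THEOREM FOR PROCESSES WITH A SMALL AVERAGE STEP SIZE, AND SOME APPLICATIONS TO LEARNING MODELS

Claude

*Autonomous unpublished manuscript*

A bounded process with steps of average size $\theta$, smooth conditional moments, and a globally stable equilibrium has a nearly normal asymptotic distribution. We determine how large the error can be when the equilibrium and the noise are nondegenerate. On the line, the worst error in the distribution function has order $\theta^{1/4}$ under the average third moment condition of Norman and Graham, and order $\theta^{1/2}\log(1/\theta)$ under a conditional one. Both constants are found. In two or more dimensions, the worst Wasserstein error under the average condition has order $\theta^{1/2}\log(1/\theta)$, as against $\theta^{1/2}$ on the line. Its exact order is also found for moment conditions ranging from $u^3$ to $u^3\log u$.

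## 1. *Introduction*

Suppose that a subject's response probability $p_n$ changes on each trial by an amount of order $\theta$, and tends to move toward a point $\rho$. Norman and Graham [1968] proved that the asymptotic distribution $G_\theta$ of $(p_n-\rho)\theta^{-1/2}$ approaches a normal distribution $\gamma$ as $\theta\to0$. Their theorem requires little knowledge of the process. The first two moments of a step, given the present state, must be smooth. Beyond that, the scaled step

$$U_n=|p_{n+1}-p_n|/\theta$$

need only have a third moment that is bounded *on average over the states*. Our question is how much accuracy such information can guarantee.

Two measures of error will be used. On the line, $\kappa_\theta$ is the largest difference between the distribution functions of $G_\theta$ and $\gamma$. In any dimension, $w_\theta$ is their Wasserstein distance. This is the minimum of $E|X-Z|$ over pairs with marginals $G_\theta$ and $\gamma$, or equivalently the supremum of $|Eh(X)-Eh(Z)|$ over 1-Lipschitz functions $h$.

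Analogy with independent summands suggests that both errors are $O(\theta^{1/2})$. On the line, Stein's method gives $w_\theta=O(\theta^{1/2})$, but only $\kappa_\theta=O(\theta^{1/4})$ [Stein, 1986; Röllin, 2008]. Theorem 1 of Section 3 shows that this loss is real. Let $\nu\theta^2$ be the leading term of the mean square step at $\rho$, let $\varphi_0$ be the maximum of the density of $\gamma$, and let $A>\nu^{3/2}$ be the asymptotic bound on $EU_n^3$. The worst possible $\kappa_\theta$ is then asymptotic to

$$\left[\frac{\varphi_0(A-\nu^{3/2})}{2\nu}\right]^{1/2}\theta^{1/4}.$$

No average moment of finite order restores the rate $\theta^{1/2}$. Neither does a bound on the third moment at every state. If such a bound is continuous and equals $A$ at $\rho$, the worst error is asymptotic to

$$\frac{2\varphi_0(A-\nu^{3/2})}{27\nu}\,\theta^{1/2}\log(1/\theta).$$

With three or more responses the state is a vector, and a central limit theorem still holds [Norman, 1972]. The general Wasserstein bound of Fang, Shao, and Xu [2019] contains a logarithm that is absent on the line. Theorem 2 of Section 4 shows that this logarithm is necessary in every dimension above one. It also identifies the condition that removes it, namely boundedness of $E[U_n^3\log(e+U_n)]$, and gives the exact rate under intermediate conditions.

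All the extremal examples are linear models in which the reinforcement has constant mean and variance but is occasionally large. Section 2 first records what the upper bound says about more familiar models.

## 2. *Some Corollaries of Theorem 2*

In this section there are $k\ge2$ responses, and $p_n$ lies in the probability simplex, regarded as a subset of a space of dimension $k-1$. Its vertices are $e_1,\dots,e_k$. Response $i$ is followed by reinforcement of response $j$ with probability $\pi_{ij}>0$. The process is given any of its stationary distributions. Since $U_n$ is bounded, only conditions (i)–(iii) of Section 3 need checking.

### 2.1 *The Linear Model with Several Responses*

When $j$ is reinforced after response $i$, the state $p$ moves to $p+\theta c_{ij}(e_j-p)$, where $c_{ij}>0$. Condition (i) holds with $W(p)=\Gamma p-|\Gamma p|_1p$, where $\Gamma_{ji}=\pi_{ij}c_{ij}$.

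The flow of $W$ is $z_t(p)=e^{t\Gamma}p/|e^{t\Gamma}p|_1$. By Perron's theorem it converges exponentially to a positive vector $\rho$, and its derivatives in $p$ tend exponentially to zero. The vectors $e_j-\rho$ span the tangent space. Thus (ii) holds, and (iii) holds with

$$\Psi(p)=\int_0^\infty|z_t(p)-\rho|^2\,dt.$$

**Corollary 1.** *For the linear model with all $\pi_{ij}$ and $c_{ij}$ positive, $w_\theta=O(\theta^{1/2})$.*

### 2.2 *The Component Model with Several Responses*

There are $1/\theta$ stimulus elements, of which a fixed number $s$ are sampled on each trial. The response is that of a randomly chosen sampled element, and the whole sample is then conditioned to the reinforced response.

Here $W(p)=s(\Pi^Tp-p)$ with $\Pi=(\pi_{ij})$, and the function $N$ in (i) is obtained by sampling with replacement. The flow again converges exponentially to a positive vector $\rho$. At $\rho$ all the steps $\theta s(e_j-e_i)$ have positive probability, so (ii) and (iii) follow as before. Since $G_\theta$ lies on a lattice with spacing of order $\theta^{1/2}$, there is also a lower bound of that order.

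**Corollary 2.** *For the component model with all $\pi_{ij}$ positive, $w_\theta$ has exact order $\theta^{1/2}$.*

## 3. *Exact Error Constants on the Line*

Let $I\subset\mathbb R^d$ be compact and convex, and let $\theta$ range over a set of small positive numbers accumulating at 0. For each $\theta$, let $\{p_n\}$ be a process in $I$ whose distribution converges as $n\to\infty$. The Markov property is not assumed. The family is called *regular* if the following conditions hold.

(i) There are a $C^2$ vector field $W$ and a Lipschitz matrix function $N$ such that, with nonrandom error bounds independent of $n$,

$$E[p_{n+1}-p_n\mid p_n]=\theta W(p_n)+O(\theta^2),$$

$$E[(p_{n+1}-p_n)(p_{n+1}-p_n)^T\mid p_n]=\theta^2N(p_n)+O(\theta^3).$$

(ii) $W(\rho)=0$ at some $\rho\in I$, the eigenvalues of $J=W'(\rho)$ have negative real parts, and $\nu=N(\rho)$ is positive definite.

(iii) Some $C^2$ function $\Psi$ satisfies $W\cdot\nabla\Psi\le-|p-\rho|^2$ on $I$.

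The hypotheses of Norman and Graham, with their $m>0$, imply regularity. In their notation $J=v$ and $\nu=m/2$, and $\Psi$ may be taken to be a multiple of $(p-\rho)^2$.

The distribution $\gamma$ is centered normal with covariance $\int_0^\infty e^{tJ}\nu e^{tJ^T}dt$. It is invariant for

$$\mathcal Lf=\tfrac12\operatorname{tr}(\nu\nabla^2f)+Jx\cdot\nabla f.$$

When $d=1$, write $\sigma^2=\nu/(2|J|)$ for its variance, $\varphi$ for its density, and $\Phi(\cdot/\sigma)$ for its distribution function. Put $\varphi_0=\varphi(0)$. Throughout, $c$ and $C$ denote positive constants independent of $\theta$.

**Theorem 1.** *Consider a regular family with $d=1$.*

*(a) Let $r\ge3$ and $A_0=A-\nu^{r/2}>0$. If $\sup_nEU_n^r\le A+o(1)$, then*

$$\limsup_{\theta\to0}\ \theta^{-(r-2)/(2r-2)}\kappa_\theta\le\frac12\left(\frac{2\varphi_0^{\,r-2}A_0}{\nu}\right)^{1/(r-1)}.$$

*(b) Let $A_0=A-\nu^{3/2}>0$. If $E[U_n^3\mid p_n]\le\bar A(p_n)+o(1)$ uniformly, where $\bar A$ is continuous and $\bar A(\rho)=A$, then*

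$$\limsup_{\theta\to0}\ \frac{\kappa_\theta}{\theta^{1/2}\log(1/\theta)}\le\frac{2\varphi_0A_0}{27\nu}.$$

*For all $J<0$, $\nu>0$, and admissible $r$ and $A$, each bound is attained as a limit by a family of stationary Markov chains. These families satisfy all the hypotheses of Norman and Graham.*

Two lemmas precede the proof. The first holds in every dimension.

**Lemma 1.** *For a regular family there are random vectors $X,X'$, both with distribution $G_\theta$, such that $\delta=X'-X$ satisfies*

$$E[\delta\mid X]=\theta(JX+R_1),\qquad E[\delta\delta^T\mid X]=\theta(\nu+R_2),\tag{1}$$

*where $|R_1|\le C\theta^{1/2}(1+|X|^2)$, $|R_2|\le C\theta^{1/2}(1+|X|)$, and $E|X|^2\le C$. The variable $U=\theta^{-1/2}|\delta|$ satisfies $U\le C/\theta$ and $E[U^2\mid X]\le C$, and inherits the moment bounds assumed of $U_n$ in Theorems 1 and 2.*

*Proof of Lemma 1.* Let $(p,p')$ be a subsequential weak limit of $(p_n,p_{n+1})$. For continuous $g$, a bound $|E[g(p_n,p_{n+1})\mid p_n]|\le b$ is equivalent to the inequalities

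$$|E[g(p_n,p_{n+1})\chi(p_n)]|\le bE\chi(p_n)$$

for continuous $\chi\ge0$. Such bounds, and their one-sided and unconditional versions, therefore pass to $(p,p')$. By (i) and (iii),

$$0=E[\Psi(p')-\Psi(p)]\le-\theta E|p-\rho|^2+C\theta^2.$$

Set $X=(p-\rho)\theta^{-1/2}$ and $X'=(p'-\rho)\theta^{-1/2}$, and expand $W$ and $N$ about $\rho$. Q.E.D.

On the line, say that the step *crosses* $y$ if $X\le y<X'$ or $X'\le y<X$. Let $D_y$ be the overshoot $|X'-y|$ when the step crosses $y$, and 0 otherwise.

**Lemma 2.** *If $d=1$ and $EU^3\le C$, then $w_\theta=O(\theta^{1/2})$. Moreover, uniformly in $y$,*

$$ED_y=\theta\,(\nu\varphi(y)/2+o(1)),\tag{2}$$

$$G_\theta(y)-\Phi(y/\sigma)=\frac{E[D_y^2;X\le y]-E[D_y^2;X>y]}{\nu\theta}+O((1+|y|)\theta^{1/2}).\tag{3}$$

*Proof of Lemma 2.* For 1-Lipschitz $h$, the equation $\mathcal Lf=h-\gamma(h)$ has a solution with $f'$ and $f''$ bounded and $f''$ Lipschitz. The constants depend only on $J$ and $\nu$ [Chen, Goldstein, & Shao, 2011, Lemma 2.4]. Expanding $0=E[f(X')-f(X)]$ and using (1) gives $Eh(X)-\gamma(h)=O(\theta^{1/2})$.

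Next use the discrete form of Tanaka's formula,

$$(X'-y)_+-(X-y)_+=\delta1_{\{X>y\}}+D_y.$$

It gives

$$ED_y=-E[\delta;X>y]=\theta|J|\,E[X;X>y]+O(\theta^{3/2}).\tag{4}$$

Since $G_\theta\to\gamma$ and $EX^2\le C$, the last expectation converges uniformly to $\sigma^2\varphi(y)$. This proves (2).

For (3), choose a smooth function $b$ that vanishes on $[1,\infty)$ and satisfies $b(x)+b(-x)=1$. Take $f$ with

$$f''(x)=1_{\{x\le y\}}-b(x-y)$$

and with $f'$ supported in $[y-1,y+1]$. Then $\gamma(\mathcal Lf)=0$, and $\mathcal Lf$ differs from $(\nu/2)1_{\{x\le y\}}$ by a function with Lipschitz constant at most $C(1+|y|)$. Hence

$$E\mathcal Lf(X)=(\nu/2)[G_\theta(y)-\Phi(y/\sigma)]+O((1+|y|)\theta^{1/2}).$$

The Taylor remainder $f(X')-f(X)-\delta f'(X)-\frac12\delta^2f''(X)$ equals $\mp D_y^2/2+O(|\delta|^3)$, with the minus sign when $X\le y$. Taking expectations and using (1) proves (3). Q.E.D.

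*Proof of Theorem 1.* Put $Y=(\log(1/\theta))^{2/3}$. For $|y|>Y$, the error at $y$ is at most $w_\theta+2\gamma\{|x|>Y-1\}=O(\theta^{1/2})$. For $|y|\le Y$, the last term of (3) is negligible in both parts of the theorem. It therefore suffices to estimate the overshoots for $|y|\le Y$.

One observation is needed in both parts. If $EU^2=\nu+o(1)$, $EU^r\le A+o(1)$, and $P(F)=o(1)$, then

$$E[U^r;F]\le A-\nu^{r/2}+o(1).\tag{5}$$

Indeed, $E[U^2;F]=o(1)$ by Hölder's inequality, while $E[U^r;F^c]\ge(E[U^2;F^c])^{r/2}$.

*The bound in (a).* The probability of crossing $y$ is at most $P(|X-y|\le|\delta|)$, which tends to zero uniformly. By (5), $ED_y^r\le\theta^{r/2}(A_0+o(1))$. Hölder's inequality gives

$$ED_y^2\le(ED_y)^{(r-2)/(r-1)}(ED_y^r)^{1/(r-1)}.$$

The bound now follows from (2) and (3).

*The bound in (b).* Uniformly for $|X|\le Y+2$, we have $E[\delta\mid X]=o(\theta^{1/2})$ and

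$$E[U\mid X]\ge E[U^2\mid X]^2/E[U^3\mid X]\ge c.$$

The positive and negative parts of $\delta$ thus both have conditional means at least a constant multiple of $\theta^{1/2}$. For sufficiently small $c$ and $|z|\le Y+1$, it follows that $E[D_z\mid X]\ge c\theta^{1/2}$ whenever $|X-z|\le c\theta^{1/2}$. By (2), the latter event has probability $O(\theta^{1/2})$. Hence every subinterval of $[-Y-1,Y+1]$ of length $t\ge\theta^{1/2}$ has probability at most $Ct$.

Write $a=|X-y|$. Since $(t-a)_+^2/t^3$ is largest at $t=3a$,

$$D_y^2\le\frac{4|\delta|^3}{27a}\,1_{\{\text{the step crosses }y\}}.\tag{6}$$

Thus $E[D_y^2\mid X]\le C\min(\theta,\theta^{3/2}/a)$. Summation over dyadic ranges of $a$ gives, for $\theta^{1/2}\le t\le1$,

$$E[D_y^2;\ a\le t\text{ or }a>1]\le C\theta^{3/2}\bigl(1+\log(t\theta^{-1/2})\bigr).\tag{7}$$

Taking $t=1$ shows that $\kappa_\theta=O(\epsilon)$, where $\epsilon=\theta^{1/2}\log(1/\theta)$. Taking $t=\epsilon$ shows that only $\epsilon<a\le1$ can contribute to the constant.

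On that range the conditional probability of crossing is $O(\theta/\epsilon^2)=o(1)$. Applying (5) conditionally and using (6), we get

$$E[D_y^2\mid X]\le4\theta^{3/2}(A_0+o(1))/(27a).$$

Integration by parts gives

$$E[a^{-1};\ \epsilon<y-X\le1]=\int_\epsilon^1\varphi(y-t)\frac{dt}t+O(\kappa_\theta/\epsilon).\tag{8}$$

This is at most $(\varphi_0/2+o(1))\log(1/\theta)$. Therefore

$$E[D_y^2;X\le y]\le(2\varphi_0A_0/27+o(1))\,\theta^{3/2}\log(1/\theta).$$

The same holds on $\{X>y\}$. The two terms enter (3) with opposite signs, so the bound follows.

*The examples.* Let $\mu_0$ give equal mass to $\pm\nu^{1/2}$. For large $K$, let $\mu_K$ give mass $\nu/(\nu+K^2)$ to $K$ and the remaining mass to $-\nu/K$. Both have mean 0 and variance $\nu$. Consider

$$p_{n+1}=(1+\theta J)p_n+\theta\xi,\tag{9}$$

where, given $p_n=\theta^{1/2}x$, the distribution of $\xi$ is $(1-\chi(x))\mu_0+\chi(x)\mu_K$. Call a step with $\xi=K$ *long*.

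In both examples the kernel is weakly continuous, $\chi$ vanishes for $|x|>1$, and $K\to\infty$ and $\theta K\to0$ uniformly on the support of $\chi$. For small $\theta$, the interval $I=\{|p|\le\nu^{1/2}/|J|\}$ is then invariant and carries a stationary distribution. We start the chain in such a distribution. The first two conditional moments of a step are exactly $\theta Jp$ and $\theta^2(\nu+J^2p^2)$, so the smoothness and drift hypotheses hold with $\rho=0$.

*Equality in (a).* Put

$$\eta=2(\nu\theta)^{1/2},\qquad K=\left(\frac{2A_0}{\nu\varphi_0\theta^{1/2}}\right)^{1/(r-1)},\qquad L=K\theta^{1/2}.$$

Thus $\eta=o(L)$ and $L\to0$. Let $\chi$ be continuous with values in $[0,1]$, equal to 1 on $[-\eta,0]$ and to 0 outside $[-2\eta,\eta]$.

Every long step crosses $\eta$ with overshoot $(1+o(1))L$. Its probability $q$ therefore satisfies $qL\le(1+o(1))ED_\eta$. Equation (4), which needs no third moment, gives $qK^r=O(1)$. Hence $EU^r=O(1)$ and Lemma 2 applies. Now (2) improves the estimate to $qK^r\le A_0+o(1)$. On all other steps $U\le\nu^{1/2}+|Jp_n|$, and $p_n$ is bounded and tends to zero in probability. Thus $EU^r\le A+o(1)$.

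Every upward crossing of 0 is long and has $D_0=(1+o(1))L$. Every downward crossing has $D_0\le\eta$. By stationarity the two kinds of crossing are equally likely. The numerator in (3) at $y=0$ is therefore $(1+o(1))L\,ED_0$, and

$$G_\theta(0)-\tfrac12\sim\varphi_0L/2.$$

This is the bound in (a).

*Equality in (b).* Let $K=3|x|\theta^{-1/2}$. Let $\chi(x)$ be $A_0/(\nu K)$ times a continuous cutoff with values in $[0,1]$, equal to 1 on $[-1/2,-2\epsilon]$ and to 0 outside $[-1,-\epsilon]$. Then $E[|\xi|^3\mid p_n]\le A+o(1)$ uniformly. The hypothesis of (b) holds with $\bar A(p)=(A^{1/3}+|Jp|)^3$.

From $X=-a$, with $2\epsilon\le a\le1/2$, a long step has probability $(A_0+o(1))K^{-3}$ and overshoots 0 by at least $2a$. So

$$E[D_0^2\mid X=-a]\ge4\theta^{3/2}(A_0+o(1))/(27a).$$

As in (8), the expectation of $1/a$ over this range is $(\varphi_0/2+o(1))\log(1/\theta)$. Downward crossings have $D_0\le(\nu\theta)^{1/2}$, and by (2) they contribute only $O(\theta^{3/2})$ to $ED_0^2$. Equation (3) gives the required equality. Q.E.D.

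## 4. *The Exact Order of the Error in Several Dimensions*

Let $\omega$ be continuous and nondecreasing on $[0,\infty)$, with $1\le\omega(u)\le\log(e+u)$. Define

$$\Lambda(\theta)=\max_{0\le u\le1/\theta}\frac{\log(e+u)}{\omega(u)}.$$

**Theorem 2.** *If a regular family satisfies*

$$\sup_{\theta,n}E[U_n^3\,\omega(U_n)]<\infty,\tag{10}$$

*then $w_\theta=O(\theta^{1/2}\Lambda(\theta))$. For every $d\ge2$ and every such $\omega$, there is a regular family of stationary Markov chains satisfying (10) for which $w_\theta\ge c\,\theta^{1/2}\Lambda(\theta)$ for all small $\theta$.*

Thus, when $d\ge2$, condition (10) guarantees the rate $\theta^{1/2}$ if and only if $\omega(u)\ge c\log(e+u)$ for some $c>0$. The choice $\omega(u)=\log^\alpha(e+u)$, with $0\le\alpha\le1$, gives the worst-case order $\theta^{1/2}\log^{1-\alpha}(1/\theta)$.

The upper bound will follow from the inequality

$$w_\theta\le CB,\qquad B=\theta^{1/2}\bigl(1+E[U^3\log(e+U)]\bigr),\tag{11}$$

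where $C$ depends only on $I$ and the data in (i)–(iii). A linear change of coordinates alters both sides by bounded factors, so we assume that $\nu$ is the identity.

Let $h$ be 1-Lipschitz. By mollification we may suppose that its derivatives of all positive orders are bounded. Put

$$\Sigma_t=\int_0^te^{sJ}e^{sJ^T}ds,\qquad h_t(x)=Eh(e^{tJ}x+\Sigma_t^{1/2}Z_0),$$

with $Z_0$ standard normal. Placing one derivative on $h$ and the others on the normal density gives

$$|\nabla^kh_t|\le Ce^{-ct}t^{(1-k)/2},\qquad1\le k\le4.\tag{12}$$

The function $f=-\int_0^\infty(h_t-\gamma(h))\,dt$ solves $\mathcal Lf=h-\gamma(h)$, and $|\nabla f|+|\nabla^2f|\le C$. For its third derivatives we use

$$T_s(x)=\int_{s^2}^\infty\nabla^3h_t(x)\,dt,\qquad T^*(x)=\sup_{s>0}|T_s(x)|.$$

**Lemma 3.** *With constants independent of $h$,*

$$|T_s(x)-T_s(z)|\le C(|x-z|/s)^{1/2},\qquad\int e^{cT^*}d\gamma\le C.$$

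*Proof of Lemma 3.* By (12),

$$|\nabla^3h_t(x)-\nabla^3h_t(z)|\le C\min(t^{-1},|x-z|t^{-3/2})\le C|x-z|^{1/2}t^{-5/4}.$$

Integration gives the first assertion.

Let $H_t$ be convolution with the normal density of covariance $t\,\mathrm{Id}$. For $t\le1$ we have $e^{tJ}=\mathrm{Id}+O(t)$ and $\Sigma_t=t(\mathrm{Id}+O(t))$. By scaling, the second derivatives of the normal densities with covariances $\Sigma_t$ and $t\,\mathrm{Id}$ differ by $O(1)$ in $L^1$. Replacing the argument $e^{tJ}x$ by $x$ changes a third derivative by $O(t|x|\,t^{-3/2})$. Hence

$$\nabla^3h_t(x)=\nabla^3H_th(x)+O((1+|x|)t^{-1/2}).$$

The range $t>1$ contributes $O(1)$ to $T_s$. Apart from an error $C(1+|x|)$, it remains to bound

$$\sup_{s\le1}\left|\int_{s^2}^1\partial_i\partial_jH_tg\,dt\right|,\qquad g=\partial_kh,\quad|g|\le1.$$

Fix a unit cube $Q$, and let $g_1$ be the restriction of $g$ to the concentric cube of side 3. On $Q$, the contribution of $g-g_1$ is bounded, by the decay of the normal density. Let $\mathcal R$ be the Fourier multiplier with symbol $\tau_i\tau_j/|\tau|^2$. The heat equation gives

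$$\int_{s^2}^1\partial_i\partial_jH_tg_1\,dt=2(H_1-H_{s^2})\mathcal Rg_1.$$

Its absolute value is at most $4\mathcal M\mathcal Rg_1$, where $\mathcal M$ is the Hardy–Littlewood maximal operator.

For $2\le q<\infty$, the norms of $\mathcal M$ and $\mathcal R$ on $L^q(\mathbb R^d)$ are at most $C$ and $Cq$, respectively [Grafakos, 2014, Theorems 2.1.6 and 6.2.7]. Thus $\|\mathcal M\mathcal Rg_1\|_q\le Cq$. Expanding the exponential gives, for small $c$,

$$\int_Qe^{cT^*}dx\le Ce^{C|x_Q|},$$

where $x_Q$ is the center of $Q$. Multiply by the maximum of the density of $\gamma$ on $Q$, and sum over a tiling of $\mathbb R^d$. Q.E.D.

*Proof of Theorem 2. The upper bound.* Consider the second order Taylor remainder of $f$ from $X$ to $X'$, and split the integral defining $f$ at $t=|\delta|^2$. For smaller $t$, the remainder of $h_t$ is $O(|\delta|^2t^{-1/2})$. For larger $t$, it is the cubic Taylor term plus $O(|\delta|^4t^{-3/2})$. The remainder of $f$ is therefore at most $C|\delta|^3(1+|T_{|\delta|}(X)|)$ in absolute value. Since $Ef(X')=Ef(X)$, (1) gives

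$$|Eh(X)-\gamma(h)|\le CB+C\theta^{-1}E\bigl[|\delta|^3|T_{|\delta|}(X)|\bigr].\tag{13}$$

Lemma 3 controls $T^*$ under $\gamma$, whereas $X$ may have a singular distribution. Choose $Z$ with distribution $\gamma$ and $E|X-Z|=w_\theta$, conditionally independent of $X'$ given $X$. Then

$$|T_{|\delta|}(X)|\le T^*(Z)+C(|X-Z|/|\delta|)^{1/2}.$$

For $u,t\ge0$ we have $u^3t\le(6/c)u^3\log(e+u)+te^{ct/2}$, as is seen by comparing $t$ with $(6/c)\log(e+u)$. By Lemma 3, the term $T^*(Z)$ thus contributes at most $CB$ to (13). For the other term, the Schwarz inequality and $E[U^2\mid X,Z]\le C$ give

$$\theta^{-1}E\bigl[|\delta|^{5/2}|X-Z|^{1/2}\bigr]\le(\theta^{-1}E|\delta|^3)^{1/2}\bigl(E[U^2|X-Z|]\bigr)^{1/2}\le C(Bw_\theta)^{1/2}.$$

Taking the supremum over $h$ yields $w_\theta\le CB+C(Bw_\theta)^{1/2}$. As $w_\theta$ is finite, (11) follows.

Finally, $U\le C/\theta$ and the monotonicity of $\omega$ imply $\log(e+U)\le C\Lambda(\theta)\omega(U)$. With (10) and (11), this proves the upper bound.

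*The example.* Let $d\ge2$, and let $\mu_0$ be uniform on $\{-1,1\}^d$. Under $\mu_K$, let $\zeta=\xi_1+i\xi_2$ equal each of the three cube roots of $K^3$ with probability $2/(3K^2)$, and equal 0 otherwise. The remaining coordinates are independent fair signs. Both laws have mean 0 and identity covariance. Under $\mu_K$,

$$E\zeta=E\zeta^2=0,\qquad E\zeta^3=2K.\tag{14}$$

Let $K_0\le K\le\theta^{-1/12}$, where $K_0$ is a large constant depending on $d$. Put

$$u=K+2\sqrt d,\qquad R=(K\omega(u))^{-1/d},\qquad\chi(x)=(1-|x|/R)_+.$$

Then $K^{-2}\le R^d\le K^{-1}$, and so $R\ge1/K$. Define the chain by (9), with $J=-\mathrm{Id}$ and these choices of $\mu_0$, $\mu_K$, and $\chi$. For small $\theta$ it preserves $[-1,1]^d$. Its kernel is weakly continuous, so it can be started in a stationary distribution. The conditional moments of a step are exactly $-\theta p$ and $\theta^2(\mathrm{Id}+pp^T)$. The family is therefore regular, with data independent of $K$.

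Steps with $|\zeta|=K$ have probability $2K^{-2}E\chi(X)$ and satisfy $U\le u$. All others satisfy $U\le2\sqrt d$. Inequality (11) gives the preliminary estimate $w_\theta\le C\theta^{1/2}K^2$. Consequently

$$|E\chi(X)-\gamma(\chi)|\le w_\theta/R\le C\theta^{1/2}K^5R^d=o(R^d),$$

and hence

$$cR^d\le E\chi(X)\le CR^d.\tag{15}$$

It follows that $E[U^3\omega(U)]\le C+CR^dK\omega(u)\le C$, which is (10).

*The lower bound.* Choose a smooth function $\beta$ with values in $[0,1]$, equal to 1 on $[4R,1]$ and to 0 outside $[2R,2]$, such that $|\beta^{(j)}(t)|\le Ct^{-j}$ for $j\le3$. Now set

$$\psi(x)=\int_{|x|}^\infty\beta(t)\frac{dt}t,\qquad g(x)=\operatorname{Re}(x_1+ix_2)^3,\qquad f=g\psi.$$

On $|x|\le2R$, the function $\psi$ is a constant $\ell\ge\log(1/(4R))\ge(\log K)/(2d)$. It vanishes for $|x|\ge2$, and elsewhere $0\le\psi\le\log(2/|x|)$. Also $|\nabla^j\psi|\le C|x|^{-j}$ for $1\le j\le4$. Thus $|\nabla f|+|\nabla^2f|\le C$. Since $g$ is a harmonic cubic,

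$$\Delta f=2\nabla g\cdot\nabla\psi+g\Delta\psi,\qquad|\nabla\Delta f|\le C,\qquad|\nabla^4f|\le C/R.$$

In particular, $h=\mathcal Lf=\frac12\Delta f-x\cdot\nabla f$ has Lipschitz constant bounded independently of $R$, and $\gamma(h)=0$.

A step takes $x$ to $y+\theta^{1/2}\xi$, where $y=(1-\theta)x$. Uniformly in $x$,

$$f(y)-f(x)=-\theta x\cdot\nabla f(x)+O(\theta^2).$$

Under $\mu_0$, symmetry removes the cubic Taylor term, and

$$Ef(y+\theta^{1/2}\xi)-f(y)=\tfrac12\theta\Delta f(x)+O(\theta^2/R).$$

The law $\mu_K$ is used only when $|x|\le R$. Since $\theta^{1/2}u=o(R)$, the step then stays in the ball where $f=\ell g$ and $\Delta f=0$. By (14), the same expectation equals $2\ell K\theta^{3/2}$. Combining the two cases and using stationarity, we obtain

$$0=\theta Eh(X)+2\ell K\theta^{3/2}E\chi(X)+O(\theta^2/R).$$

Now $|Eh(X)|\le Cw_\theta$ and $\theta/R=o(\theta^{1/2})$. By (15), and because $\omega(u)\le\log(e+u)\le C\log K$,

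$$w_\theta\ge c\,\theta^{1/2}\,\frac{\log(e+u)}{\omega(u)}.\tag{16}$$

It remains to choose $K$. Let $u_\theta$ attain the maximum defining $\Lambda(\theta)$. If $u_\theta^{1/12}\ge K_0+2\sqrt d$, take $u=u_\theta^{1/12}$. The ratio in (16) is then at least $\Lambda(\theta)/12$. Otherwise $\Lambda(\theta)$ is bounded by a constant, and $K=K_0$ suffices. Q.E.D.

The proofs start from Stein's [1986] method, in the generator form of Barbour [1990], and from Röllin's [2008] observation that equal marginals can replace exchangeability. The Wasserstein estimate in Lemma 2, and hence the upper order $\theta^{1/4}$, belong to that theory. Exponents like those in Theorem 1(a) are known for martingale sums [Bolthausen, 1982; Dedecker, Merlevède, & Rio, 2022]. Theorem 1 supplies stationary examples and exact constants. The logarithm in part (b) differs in origin from Bolthausen's, which already occurs with bounded increments.

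Raič [2004] observed that, in more than one dimension, Stein's equation with Lipschitz data need not have a solution with bounded third derivatives. That obstructs one method of proof, whereas Theorem 2 concerns the error itself. With $\omega=1$, the example shows that the logarithm in Theorem 2.5 of Fang, Shao, and Xu [2019] cannot be deleted, even for a normal limit. Bounds without it were obtained by Fang and Koike [2022] for exchangeable pairs with fourth moments. For contractive stochastic approximation, Zhang and Xie [2026] removed the logarithm in the rate of Wang et al. [2026], and did so in a stronger metric. Inequality (11) assumes neither exchangeability nor contraction.

Finally, Norman and Graham asked whether their assumption that the conditional mean step $V(p,\theta)$ is $O(\theta)$ could be omitted. As their theorem is formulated, it cannot. Take $I=[-1,1]$ and the stationary chain on $\{-\theta,\theta\}$ that changes state with probability $(1+\theta)/2$. Its conditional moments agree almost surely with

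$$V(p,\theta)=-(1+\theta)p,\qquad M(p,\theta)=2\theta^2(1+\theta).$$

Every other hypothesis holds, and their formula gives limiting variance 1. The normalized state, however, is $\pm\theta^{1/2}$, which tends to zero.
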